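# On Trajectories versus Snapshots in Dynamic Mode Decomposition of Control-affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a control Liouville operator between Bargmann-Fock spaces can be represented using $M$ optimally chosen experiments. The system is polynomial, the data are exact, and all channels of the range space share one kernel. If the system is accessible, then $M$ trajectories attain the error of the best rank-$M$ approximation up to a constant factor, even when they must be short, use small inputs, and start from one state. The best error attainable using the kernels of $M$ instantaneous state-input snapshots is determined up to a polynomial factor. For accessible systems, and as the tolerance tends to zero, one trajectory is worth exactly $r$ snapshots, where $r$ is the rank of an explicit matrix built from the vector fields and their divergences. For controllable linear systems with nonzero drift, $r=2$. For generic systems with $m$ inputs and sufficiently high degree, $r=m+1$. The experiments that attain these bounds depend on the system.

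## I. Introduction

Dynamic mode decomposition (DMD) replaces an operator associated with a dynamical system by a finite-rank operator computed from data. In kernel versions of DMD, each unit of data contributes one basis function. The usual unit is a snapshot, which contributes a kernel centered at one state. The occupation kernel method [1] takes an entire trajectory as the unit and integrates the kernel along it.

Liouville operators with polynomial symbols are compact between suitable Bargmann-Fock spaces [2], and occupation kernels yield norm-convergent representations of them [2], [3]. Control Liouville operators and control occupation kernels were introduced in [4]. In [5], Abudia, Rosenfeld, and Kamalapurkar use them to represent a control-affine system, with convergence in norm when the data are sufficiently rich. These results give no rate, and they do not say whether a trajectory is a better unit of data than a snapshot. The answer is not evident, since either unit reveals the adjoint of the operator on just one vector.

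The choice of inputs for snapshot methods is studied in [6], where excitation conditions are used to tighten Koopman error bounds. The closest comparison between point data and optimal approximation comes from sampling theory. For $L^2$ recovery in a separable reproducing kernel Hilbert space (RKHS) with finite trace, $cM$ function values achieve an error controlled by the singular values beyond the $M$th, where $c$ is a universal constant [7]; see also [8]. The singular values in this paper decay like $\exp(-cM^{1/n})$, up to a polynomial factor. A constant factor in the number of samples therefore changes the exponent, and has to be determined exactly.

This paper asks how many snapshots one controlled trajectory is worth. Consider a nonzero polynomial system of degree $q$ with $n$ states. Let $\rho<\rho_d$ be the kernel parameters of the range and the domain, and set
$$
\theta=\sqrt{\rho/\rho_d},\qquad \Phi(t)=t^{(q+1)/2}\theta^{t}.
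$$
Theorem 1 shows that, for accessible systems, the $(M+1)$th singular value and the least error attainable with $M$ trajectories are both within constant factors of $\Phi((n!M)^{1/n})$. Theorem 2 shows that the least error attainable with $M$ snapshot kernels is $\Phi((n!M/r)^{1/n})$ up to a polynomial factor, with $r$ given in Definition 2. Section VII shows that accessibility cannot be omitted from Theorem 1. It also treats the nonpolynomial Duffing oscillator of [5], for which a trajectory is worth two snapshots.

Several ingredients are classical. The reference control in Section IV is a variant of the universal nonsingular controls of Sontag [9] and Coron [10]. The passage from exponentials to polynomials, and the fact that point conditions are preserved by multiplication, are standard in multivariate interpolation [11]. Lemma 5 is an eigenvalue count of the type introduced by Berezin [12]. The main new step is to use the inputs to prescribe higher derivatives of a family of control occupation kernels, so that almost none of the available rank is spent outside the useful part of the range space.

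## II. Preliminaries

The space $F^2_\rho$ consists of the real series $\phi=\sum_\alpha a_\alpha x^\alpha$ on $\mathbb R^n$ with finite squared norm $\sum_\alpha a_\alpha^2\rho^{|\alpha|}\alpha!$. Fix $0<\rho<\rho_d$, and let $\tilde H_d=F^2_{\rho_d}$ and $H=(F^2_\rho)^{m+1}$. Elements of $H$ are rows $h=(h_0,\dots,h_m)$. Consider the system
$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m\ge1. \tag{1}
$$
Let $X_0=f$, let $X_1,\dots,X_m$ be the columns of $g$, and identify $X_j$ with the differential operator $\sum_l X_{jl}\partial_l$. The control Liouville operator is
$$
A\phi=(X_0\phi,\dots,X_m\phi).
$$
It is assumed throughout that $A:\tilde H_d\to H$ is bounded, as it is for polynomial systems. Since $Ax_l\in H$, the functions $f$ and $g$ are then entire.

The substitution $x\mapsto\sqrt\rho\,x$ reduces all results to the case $\rho=1$, $\rho_d=\theta^{-2}$, which is assumed hereafter. The norms of $F_1^2$ and $H$, and all operator norms, are denoted by $\|\cdot\|$. Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$, and let $\phi_{[k]}$ be the component of $\phi$ in $\mathcal H_k$. With $d\nu=\pi^{-n}e^{-|z|^2}dz$ on $\mathbb C^n$, the norms of $F_1^2$ and $\tilde H_d$ are
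$$
\|\phi\|^2=\int|\phi|^2d\nu,\qquad \|\phi\|_d^2=\sum_k\theta^{-2k}\|\phi_{[k]}\|^2 .
$$
Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, and let $\Pi_N$ denote truncation at degree $N$, which is an orthogonal projection in all of these spaces. The dimension $D_N=\binom{N+n}{n}$ of $\mathcal P_N$ satisfies
$$
N^n/n!<D_N\le (N+n)^n/n!. \tag{2}
$$
The letters $c$, $C$, and $\mu$ denote positive constants that depend only on the system and the kernel parameters.

Let $K_y(x)=e^{x^\top y}$. The map $y\mapsto K_y$ is smooth into every Bargmann-Fock space, its derivatives are $x^\alpha K_y$, and $\langle\phi,x^\alpha K_y\rangle=\partial^\alpha\phi(y)$. Every smooth map $G$ from a neighborhood of $0\in\mathbb R^n$ into a Hilbert space satisfies
$$
\partial^\alpha G(0)=\lim_{\tau\to0}\tau^{-|\alpha|}\sum_{\kappa\le\alpha}(-1)^{|\alpha-\kappa|}\binom{\alpha}{\kappa}G(\tau\kappa). \tag{3}
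$$

A *Weyl operator* of order at most $k$ is a linear combination of products of at most $k$ of the operators $x_l$ and $\partial_l$. The second part of the following lemma is the Newman-Shapiro identity [13].

**Lemma 1.** (a) If $W$ is a Weyl operator of order at most $k$, then $\|Wp\|\le C_WN^{k/2}\|p\|$ for $N\ge1$ and $p\in\mathcal P_N$.

(b) If $\Delta\neq0$ and $p$ are polynomials, then
$$
\|\Delta p\|^2=\sum_\alpha\frac1{\alpha!}\|(\partial^\alpha\Delta)(\partial)p\|^2\ge c_\Delta\|p\|^2,\qquad c_\Delta>0 .
$$

*Proof.* On polynomials, $x_l$ and $\partial_l$ are mutually adjoint weighted shifts, with norms at most $\sqrt{N+1}$ on $\mathcal P_N$. This gives (a). For (b), apply the Leibniz rule to $\langle\Delta(\partial)(\Delta p),p\rangle$, and note that some $\partial^\alpha\Delta$ is a nonzero constant. ∎

**Proposition 1.** If $f$ and $g$ are polynomial of degree at most $q$, then $\|A(I-\Pi_N)\|\le C\Phi(N)$ for $N\ge1$.

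*Proof.* Lemma 1(a) gives $\|A\phi_{[k]}\|\le C\Phi(k)\|\phi\|_d$, and $\sum_{k>N}\Phi(k)\le C\Phi(N)$. ∎

A trajectory $\gamma_i:[0,T_i]\to\mathbb R^n$ of (1) with input $u_i$ has the control occupation kernel
$$
\beta_i=\int_0^{T_i}\begin{pmatrix}1&u_i(t)^\top\end{pmatrix}K_{\gamma_i(t)}\,dt\in H .
$$
The function $d_i=A^*\beta_i$ represents the functional $\phi\mapsto\phi(\gamma_i(T_i))-\phi(\gamma_i(0))$ [4, Proposition 3]. The finite-rank representation in [5] is $P_\beta AP_d$, where $P_\beta$ and $P_d$ are the orthogonal projections onto the spans of the $\beta_i$ and the $d_i$.

**Proposition 2.** $P_\beta AP_d=P_\beta A$.

*Proof.* The range of $A^*P_\beta$ is the span of the $d_i$. Hence $P_dA^*P_\beta=A^*P_\beta$, and the claim follows by taking adjoints. ∎

**Remark 1.** Every $d_i$ is orthogonal to the constants, so the hypothesis in [5, Theorem 1] that the $d_i$ span a dense subspace cannot hold. By Proposition 2, that hypothesis can simply be deleted.

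## III. Problem Statement

Fix an open neighborhood $\Omega$ of the origin in $\mathbb R^n$, a nonempty open set $U\subset\mathbb R^m$, and $T>0$. A trajectory is *admissible* if it stays in $\Omega$, has duration at most $T$, and has a smooth input with values in $U$. Define
$$
e^{\mathrm{tr}}_M=\inf\|A-P_\beta AP_d\|=\inf\|(I-P_\beta)A\|,
$$
where the infimum is over all collections of $M$ admissible trajectories.

A *snapshot* is a triple $(y,u,f(y)+g(y)u)$. Its kernel is $\begin{pmatrix}1&u^\top\end{pmatrix}K_y$, the limit of $\beta_i/T_i$ as the duration tends to zero. The snapshot determines the image of this kernel under $A^*$, so the same representation can be computed from snapshots. Define $e^{\mathrm{sn}}_M$ by the same infimum over $M$ snapshot kernels, with no restriction on $y\in\mathbb R^n$ or $u\in\mathbb R^m$.

Among operators with range in the span of the chosen kernels, $P_\beta A$ is a closest one to $A$. If $A$ is compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then both errors are at least $\sigma_{M+1}$, the error of the best rank-$M$ approximation.

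**Definition 1.** The system is *accessible* if there are iterated Lie brackets $Z_1,\dots,Z_n$ of $X_0,\dots,X_m$ (the fields themselves are allowed) such that $\Delta=\det(Z_1,\dots,Z_n)$ is not identically zero.

The rank condition is thus required at only one point.

**Definition 2.** For a polynomial system of degree $q=\max_j\deg X_j$, define the $(m+1)\times D_q$ matrix $S(\xi)$ by
$$
\xi^\top X_j(x)-\operatorname{div}X_j(x)=\sum_{|\kappa|\le q}S_{j\kappa}(\xi)\,x^\kappa,\qquad j=0,\dots,m. \tag{4}
$$
The *snapshot rank* of the system is $r=\max_{\xi\in\mathbb R^n}\operatorname{rank}S(\xi)$.

The entries of $S$ are affine in $\xi$. The snapshot rank is unchanged by rescaling of the state, and $1\le r\le m+1$ for every nonzero system. The goal of the following sections is to compare $\sigma_{M+1}$, $e^{\mathrm{tr}}_M$, and $e^{\mathrm{sn}}_M$.

## IV. Finite-rank Representation Using Trajectories

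In this section, the system is accessible but need not be polynomial. Fix $a\in\Omega$ with $\Delta(a)\ne0$, and an open ball $O\subset\Omega$ centered at $a$ on which $\Delta$ has no zeros. By shrinking $U$, it can be assumed that $U$ is a ball. The cone $\mathcal C=\{\lambda(1,u):\lambda>0,\ u\in U\}$ is then open and convex. Consider
$$
\frac{dx}{ds}=\sum_{j=0}^m v_j(s)X_j(x),\qquad s\in[0,1]. \tag{5}
$$
If $v$ is smooth with values in $\mathcal C$, the time change $dt=v_0\,ds$ turns (5) into (1), with $u=(v_1,\dots,v_m)/v_0\in U$.

Partition $[0,1]$ into measurable sets $I_0,\dots,I_m$, each of which meets every subinterval in positive measure. Such sets are obtained by placing, successively in each rational interval, $m+1$ Cantor sets of positive measure that are disjoint from each other and from all earlier ones. Choose a basis $b_0,\dots,b_m\in\mathcal C$ of $\mathbb R^{m+1}$, and let $v^*=b_i$ on $I_i$. Scale the basis so that the first entry of each $b_i$ is less than $T$, and so that the solution of (5) with control $v^*$ and $x(1)=a$ stays in $O$. Let $x^0$ be the initial state of this solution.

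For $v$ in a small $L^\infty$ ball around $v^*$, the solution $x_v$ starting at $x^0$ stays in $O$, and $v$ takes values in a fixed compact convex set $\mathcal K\subset\mathcal C\cap\{v_0<T\}$. On this ball, define
$$
E(v)=x_v(1),\qquad \Gamma(v)=\int_0^1v(s)^\top K_{x_v(s)}\,ds .
$$
The implicit function theorem, applied to the integral form of (5), shows that $v\mapsto x_v$ is smooth. Hence $E$ and $\Gamma$ are smooth. For smooth $v$, the function $\Gamma(v)$ is the control occupation kernel of an admissible trajectory. Let $E'$ and $\Gamma'$ be the derivatives at $v^*$, and set
$$
L=\overline{\Gamma'(\ker E')}\subset H .
$$
The space $L$ consists of the directions in which the kernel can be moved while the endpoints are fixed to first order.

An analytic function $\varphi$ on $O$ is a *potential* of $h\in H$ if $h_j=X_j\varphi$ on $O$ for all $j$. In that case,
$$
\langle h,\Gamma(v)\rangle=\varphi(E(v))-\varphi(x^0). \tag{6}
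$$

**Lemma 2.** The map $E'$ is onto, and $h\in L^\perp$ if and only if $h$ has a potential. In particular, the range of $A$ is contained in $L^\perp$.

*Proof.* If $h$ has a potential, differentiation of (6) gives $h\in L^\perp$.

Suppose next that $h\in H$ and $\lambda\in\mathbb R^n$ satisfy
$$
\langle h,\Gamma'w\rangle=\lambda^\top E'w\qquad\text{for all }w\in L^\infty. \tag{7}
$$
Lift the vector fields to $\tilde X_j=X_j+h_j(x)\partial_{n+1}$ on $\mathbb R^{n+1}$. The lifted system, started at $(x^0,0)$, has endpoint $(E(v),\langle h,\Gamma(v)\rangle)$. Let $\tilde x$ be its trajectory under $v^*$, and let $p$ solve
$$
p'=-p\sum_jv_j^*D\tilde X_j(\tilde x),\qquad p(1)=(-\lambda^\top,1).
$$
For a smooth vector field $Z$, put $\eta_Z(s)=p(s)Z(\tilde x(s))$. By variation of constants, (7) states that $\int_0^1\sum_jw_j\eta_{\tilde X_j}\,ds=0$ for all $w$. Hence $\eta_{\tilde X_j}\equiv0$ for all $j$. Moreover,
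$$
\eta_Z'=\sum_jv_j^*\,\eta_{[\tilde X_j,Z]}\quad\text{almost everywhere.}
$$
If $\eta_Z\equiv0$, then the continuous function $\sum_j(b_i)_j\eta_{[\tilde X_j,Z]}$ vanishes almost everywhere on $I_i$, hence on a dense set, and hence everywhere. Since the $b_i$ form a basis, $\eta_{[\tilde X_j,Z]}\equiv0$ for all $j$. By induction, $p(1)$ annihilates all iterated brackets of the $\tilde X_j$ at $\tilde x(1)$.

For $h=0$, it follows that $\lambda^\top Z_i(a)=0$ for all $i$, so $\lambda=0$. Thus $E'$ is onto.

Now let $h\in L^\perp$. The left side of (7) vanishes on $\ker E'$, so (7) holds for some $\lambda$. The span of the lifted brackets at $\tilde x(1)$ lies in the hyperplane $\ker p(1)$ and projects onto $\mathbb R^n$, so it equals that hyperplane. Nagano's theorem [14] states that a Lie algebra of analytic vector fields has, through every point, an analytic integral manifold whose tangent spaces are spanned by the algebra. The integral manifold through $\tilde x(1)$ is therefore locally the graph of an analytic function $\varphi$. Tangency of $\tilde X_j$ gives $X_j\varphi=h_j$ near $a$.

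To extend $\varphi$, write the lifted brackets corresponding to the $Z_i$ as $Z_i+\zeta_i(x)\partial_{n+1}$. Since $\Delta\ne0$ on $O$, the equations $\omega(Z_i)=\zeta_i$ define an analytic one-form on $O$, and $\omega=d\varphi$ near $a$. By analytic continuation, $d\omega=0$ and $\omega(X_j)=h_j$ on $O$. Since $O$ is a ball, $\omega$ has a primitive, which is a potential of $h$. ∎

Fix $N\ge1$, and let $\Pi^a$ be the orthogonal projection of $H$ onto $K_a\mathcal P_{N-1}^{m+1}$. Then $\Pi^ah=0$ if and only if all derivatives of $h$ of order less than $N$ vanish at $a$.

**Lemma 3.** There is a finite-dimensional subspace $V\subset H$, with orthogonal projection $P_V$, such that

(a) $\|(I-P_V)A\|\le\|(I-\Pi^a)A\|$, and

(b) for every $\delta>0$, there are $D_N$ admissible trajectories starting at $x^0$ for which $\|(I-P_\beta)P_V\|<\delta$.

*Proof.* Let $R$ be a linear right inverse of $E'$. For small $y\in\mathbb R^n$ and $w\in\ker E'$, the implicit function theorem gives a smooth solution $\zeta(y,w)\in\mathbb R^n$ of
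$$
E(v^*+w+R\zeta)=a+y,
$$
with $\zeta(0,0)=0$ and $\partial_w\zeta(0,0)=0$. Given arbitrary $w_\alpha\in\ker E'$ for $1\le|\alpha|\le N$, define, for small $y$,
$$
w(y)=\sum_\alpha \frac{y^\alpha}{\alpha!}w_\alpha,\qquad v(y)=v^*+w(y)+R\zeta(y,w(y)),\qquad G(y)=\Gamma(v(y)).
$$
Let $\psi_\alpha$ be the component of $\partial^\alpha G(0)$ in $L^\perp$. If $h\in L^\perp$ has potential $\varphi$, then (6) gives
$$
\langle h,\psi_\alpha\rangle=\partial^\alpha\varphi(a),\qquad 1\le|\alpha|\le N. \tag{8}
$$
Hence the $\psi_\alpha$ do not depend on the choice of the $w_\alpha$. Let $V$ be their span.

To prove (a), let $h=(I-P_V)A\phi$. Then $h$ lies in $L^\perp$ and is orthogonal to $V$. By (8), the derivatives of its potential of orders $1,\dots,N$ vanish at $a$. Since $h_j=X_j\varphi$, it follows that $\Pi^ah=0$. Therefore
$$
\|h\|^2=\langle h,A\phi\rangle=\langle h,(I-\Pi^a)A\phi\rangle,
$$
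which implies (a).

To prove (b), use the chain rule to write
$$
\partial^\alpha G(0)=\Gamma'w_\alpha+Q_\alpha,
$$
where $Q_\alpha$ depends only on the $w_\kappa$ with $|\kappa|<|\alpha|$. The set $\Gamma'(\ker E')$ is dense in $L$. Given $\delta'>0$, the $w_\alpha$ can therefore be chosen in order of increasing $|\alpha|$ so that $\Gamma'w_\alpha$ cancels the $L$-component of $Q_\alpha$ to within $\delta'$. Then $\|\partial^\alpha G(0)-\psi_\alpha\|<\delta'$ for all $\alpha$.

With the $w_\alpha$ fixed, (3) shows that, for small $\tau$, each $\psi_\alpha$ is within $2\delta'$ of a linear combination of the $D_N$ functions $G(\tau\kappa)$, $|\kappa|\le N$. Fix such a $\tau$ and these combinations. Extend each control $v(\tau\kappa)$ outside $[0,1]$ by a constant in $\mathcal K$, and mollify it. The mollified controls take values in $\mathcal K$ and converge in $L^1$. By Grönwall's inequality, their trajectories converge uniformly, so they are eventually admissible and their kernels converge in $H$. Each $\psi_\alpha$ is thus within $3\delta'$ of the span of the kernels of $D_N$ admissible trajectories. Since the $\psi_\alpha$ do not depend on $\delta'$, (b) follows. ∎

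The next result shows that $D_N$ trajectories can do the work of $(m+1)D_{N-1}$ Taylor coefficients.

**Proposition 3.** If the system is accessible, then
$$
e^{\mathrm{tr}}_{D_N}\le\|(I-\Pi_{N-1})A\|,\qquad N\ge1 .
$$
The bound remains valid if the trajectories are required to share their initial state.

*Proof.* Lemma 3 and the inequality
$$
\|(I-P_\beta)A\|\le\|(I-P_\beta)P_V\|\,\|A\|+\|(I-P_V)A\|
$$
give $e^{\mathrm{tr}}_{D_N}\le\|(I-\Pi^a)A\|$. Since $\Delta$ is analytic and not identically zero, $a$ can be taken arbitrarily close to $0$. The basis functions $x^\alpha K_a$ depend continuously on $a$, so $\Pi^a\to\Pi_{N-1}$ in norm as $a\to0$. ∎

The next section shows that, for polynomial systems, no operator of the same rank improves on this bound by more than a constant factor.

## V. Singular Values of the Control Liouville Operator

In this section, the system is accessible and polynomial of degree $q$. The lower bound combines a crude estimate for all degrees with a sharp estimate for the highest degrees.

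**Lemma 4.** If $N\ge1$, $\phi\in\mathcal P_N$, and $\phi(0)=0$, then $\|\phi\|\le CN^\mu\|A\phi\|$.

*Proof.* Each $Z_i$ is a linear combination of compositions of the $X_j$. Cramer's rule therefore gives Weyl operators $W_{lj}$ with $\Delta\,\partial_l=\sum_jW_{lj}X_j$. By Lemma 1, $\|\partial_l\phi\|\le CN^\mu\|A\phi\|$. Finally, $\sum_l\|\partial_l\phi\|^2=\sum_kk\|\phi_{[k]}\|^2\ge\|\phi\|^2$. ∎

Let $X$ be one of the $X_j$ of degree $q$, and define the nonzero function $\chi(z)=\bar z^\top X_{[q]}(z)$ on $\mathbb C^n$.

**Lemma 5.** For $k\ge1$ and $0<\epsilon\le1$, there is a subspace $\mathcal G_k(\epsilon)\subset\mathcal H_k$, of codimension at most $C\epsilon^{1/(q+1)}k^{n-1}$, on which
$$
\int|\chi p|^2d\nu\ge\epsilon^2k^{q+1}\|p\|^2 .
$$

*Proof.* Let $\mathbb S$ be the unit sphere of $\mathbb C^n$ with its invariant probability measure. For nonzero $p\in\mathcal H_k$, polar coordinates give
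$$
\frac{\int|\chi p|^2d\nu}{\|p\|^2}=\frac{(k+n+q)!}{(k+n-1)!}\,\frac{\int_{\mathbb S}|\chi p|^2}{\int_{\mathbb S}|p|^2},
$$
and the first factor on the right is at least $k^{q+1}$. Choose an $L^2(\mathbb S)$-orthonormal basis $\{p_i\}$ of $\mathcal H_k$ that diagonalizes the form $\int_{\mathbb S}|\chi p|^2$. Let $\mathcal G_k(\epsilon)$ be spanned by the $p_i$ with eigenvalue at least $\epsilon^2$.

By Markov's inequality, every other $p_i$ satisfies $\int_{\mathbb S_\epsilon}|p_i|^2\ge3/4$, where $\mathbb S_\epsilon=\{z\in\mathbb S:|\chi(z)|\le2\epsilon\}$. Unitary invariance of the complexification of $\mathcal H_k$ gives $\sum_i|p_i|^2=\dim\mathcal H_k$ on $\mathbb S$. The codimension is thus at most $\frac43|\mathbb S_\epsilon|\dim\mathcal H_k$.

By the multivariate Remez inequality [15], a nonzero real polynomial $P$ of degree $\ell\ge1$ satisfies $|P|\le\delta$ on a subset of the unit ball of measure at most $C_P\delta^{1/\ell}$. Applied to the homogeneous polynomial $|\chi|^2$ of degree $2q+2$, this gives $|\mathbb S_\epsilon|\le C\epsilon^{1/(q+1)}$. ∎

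**Proposition 4.** There is a constant $C_0$ such that, for all large $N$, the inequality $\|A\phi\|\ge c\,\Phi(N)\|\phi\|_d$ holds on a subspace of $\mathcal P_N$ of codimension at most $C_0N^{n-1}$.

*Proof.* With $\mu$ from Lemma 4, let $J$ be the least integer such that $\theta^JN^{q+1+2\mu}\le1$. Then $J=O(\log N)$, and $J\le N/2$ for large $N$. Put $\epsilon_j^2=\max\{\theta^j,N^{-1/4}\}$. Consider the $\phi\in\mathcal P_N$ that satisfy
$$
\phi(0)=0,\qquad \phi_{[N-j]}\in\mathcal G_{N-j}(\epsilon_j)\quad(0\le j\le J).
$$
The sum $\sum_{j\le J}\epsilon_j^{1/(q+1)}$ is bounded independently of $N$, so this subspace has the stated codimension. For $\phi$ in the subspace, Lemma 4 gives
$$
N^{q+1}\sum_{j>J}\theta^j\|\phi_{[N-j]}\|^2\le C\|A\phi\|^2. \tag{9}
$$

Let $\eta=\sqrt\theta$, $\psi(x)=\eta^N\phi(x/\eta)$, and $Y(x)=\eta^qX(x/\eta)$. Then
$$
(Y\psi)(x)=\eta^{N+q-1}(X\phi)(x/\eta).
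$$
Since $X\phi$ has degree at most $N+q-1$, it follows that $\|Y\psi\|\le\|X\phi\|\le\|A\phi\|$.

Let $Y^\dagger$ be the adjoint of $Y$ on polynomials in the inner product of $F_1^2$. Write $Y^\dagger Y$ as a linear combination of the operators $\partial^\kappa x^\alpha$, and note that
$$
\langle\partial^\kappa(x^\alpha\psi),\psi\rangle=\int \bar z^\kappa z^\alpha|\psi|^2d\nu .
$$
Since $Y_{[q]}=X_{[q]}$, the terms of order $2q+2$ contribute $\int|\chi\psi|^2d\nu$ to $\|Y\psi\|^2$. By Lemma 1(a), the other terms contribute at most $CN^{q+1/2}\|\psi\|^2$ in absolute value. The function $|\chi|$ is invariant under $z\mapsto e^{it}z$, so the integral splits over the homogeneous components of $\psi$. Lemma 5 then gives
$$
\|A\phi\|^2\ge(N/2)^{q+1}\sum_{j\le J}\epsilon_j^2\theta^j\|\phi_{[N-j]}\|^2-CN^{q+1/2}\sum_{j=0}^N\theta^j\|\phi_{[N-j]}\|^2 .
$$
Since $\epsilon_j^2\ge N^{-1/4}$, for large $N$ the negative terms with $j\le J$ are absorbed by half of the first sum. Those with $j>J$ are bounded by (9). Using $\epsilon_j^2\ge\theta^j$, and (9) once more,
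$$
\Phi(N)^2\|\phi\|_d^2=N^{q+1}\sum_{j=0}^N\theta^{2j}\|\phi_{[N-j]}\|^2\le C\|A\phi\|^2 .\qquad ∎
$$

The first main result is a consequence of Propositions 1, 3, and 4.

**Theorem 1.** Let the system be accessible and polynomial of degree $q$. There are constants $c,C>0$, independent of $\Omega$, $U$, and $T$, such that for all $M\ge1$,
$$
c\,\Phi\big((n!M)^{1/n}\big)\le\sigma_{M+1}\le e^{\mathrm{tr}}_M\le C\,\Phi\big((n!M)^{1/n}\big).
$$
In particular, $e_M^{\mathrm{tr}}/\sigma_{M+1}$ is bounded. The same holds if the $M$ trajectories are required to share their initial state.

*Proof.* Let $t=(n!M)^{1/n}$ be large. A bounded shift of $t$ changes $\Phi(t)$ by a bounded factor.

For the upper bound, take $N=\lfloor t\rfloor-n$, so that $D_N\le M$ by (2). Since $A\mathcal P_{N-q}\subset\mathcal P_{N-1}^{m+1}$, Propositions 3 and 1 give
$$
e_M^{\mathrm{tr}}\le\|(I-\Pi_{N-1})A\|\le\|A(I-\Pi_{N-q})\|\le C\Phi(t).
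$$

For the lower bound, take $N=\lceil t+n!(C_0+1)\rceil$. By (2) and the inequality $N^n-t^n\ge(N-t)N^{n-1}$, the subspace in Proposition 4 has dimension at least $M+1$. The max-min principle gives $\sigma_{M+1}\ge c\,\Phi(t)$.

All singular values are therefore positive. Since $e_M^{\mathrm{tr}}\le\|A\|$, the finitely many remaining values of $M$ are covered by adjusting the constants. ∎

## VI. Finite-rank Representation Using Snapshots

A polynomial $h\in H$ that is orthogonal to a snapshot kernel remains orthogonal to it after multiplication by any polynomial. Control occupation kernels need not have this property, and it is the source of the loss for snapshots.

For a polynomial $h\in H$, define
$$
Bh=\sum_{j,l}x_l\,X_{jl}(\partial)h_j .
$$
Only finitely many Taylor coefficients of $X_{jl}$ contribute, so $B$ is also defined for nonpolynomial systems. It satisfies $\langle A\phi,h\rangle=\langle\phi,Bh\rangle$ for all polynomials $\phi$, where the second inner product is that of $F_1^2$.

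**Lemma 6.** Let $\beta_1,\dots,\beta_M\in H$ and $\epsilon=\|(I-P_\beta)A\|$. If $h\in\mathcal P_N^{m+1}$ is orthogonal to every $\beta_i$, then $\|Bh\|\le\epsilon\,\theta^{-N-1}\|h\|$.

*Proof.* The polynomial $\phi=Bh$ has degree at most $N+1$. Hence
$$
\|\phi\|^2=\langle(I-P_\beta)A\phi,h\rangle\le\epsilon\|\phi\|_d\|h\|\le\epsilon\,\theta^{-N-1}\|\phi\|\|h\|.\qquad ∎
$$

In the rest of this section, the system is nonzero and polynomial of degree $q$. Let $S_\kappa$ denote the column of $S$ with index $\kappa$. Since $X_j\phi=\sum_l\partial_l(X_{jl}\phi)-(\operatorname{div}X_j)\phi$, equation (4) gives
$$
A\phi=\sum_{|\kappa|\le q}S_\kappa(\partial)^\top(x^\kappa\phi),\qquad Bh=\sum_{|\kappa|\le q}\partial^\kappa(hS_\kappa), \tag{10}
$$
where $hS_\kappa$ is the scalar polynomial $x\mapsto h(x)S_\kappa(x)$.

**Lemma 7.** There is a set $\mathcal R\subset\{0,\dots,m\}$ of $r$ indices with the following property. If $N\ge1$, $h\in\mathcal P_N^{m+1}$, and $h_j=0$ for $j\notin\mathcal R$, then
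$$
\|h\|\le CN^\mu\max_{|\alpha|\le q}\|B(x^\alpha h)\| .
$$

*Proof.* By (10) and the Leibniz rule, $B(ph)=\sum_{|\alpha|\le q}(\partial^\alpha p)B_\alpha h$ for every polynomial $p$, where
$$
B_\alpha h=\sum_{\kappa\ge\alpha}\binom\kappa\alpha\partial^{\kappa-\alpha}(hS_\kappa).
$$
Taking $p=x^\alpha$ in order of increasing $|\alpha|$ expresses each $B_\alpha h$ as a combination of the functions $B(x^{\alpha'}h)$, $\alpha'\le\alpha$, with polynomial coefficients. The displayed equations can then be solved for $hS_\alpha$ in order of decreasing $|\alpha|$. Hence there are Weyl operators $W_{\kappa\alpha}$, independent of $h$, such that
$$
hS_\kappa=\sum_{|\alpha|\le q}W_{\kappa\alpha}B(x^\alpha h).
$$
Choose an $r\times r$ minor $\Delta_S$ of $S$ that is not identically zero, and let $\mathcal R$ be its set of rows. For $h$ supported on $\mathcal R$, Cramer's rule expresses $\Delta_Sh_j$ as a combination of the $hS_\kappa$ with fixed polynomial coefficients. The claim follows from Lemma 1. ∎

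**Theorem 2.** Let the system be nonzero and polynomial of degree $q$, with snapshot rank $r$. Accessibility is not required. There are constants $c,C,\mu>0$ such that for all $M\ge1$,
$$
cM^{-\mu}\,\Phi\big((n!M/r)^{1/n}\big)\le e^{\mathrm{sn}}_M\le C\,\Phi\big((n!M/r)^{1/n}\big).
$$

*Proof.* Let $t=(n!M/r)^{1/n}$.

For the lower bound, take any $M$ snapshots $(y_i,u_i)$, with error $\epsilon$, and put $N=\lceil t\rceil$. By (2), $rD_N>M$. There is therefore a nonzero $h\in\mathcal P_N^{m+1}$, supported on $\mathcal R$, such that
$$
h(y_i)\begin{pmatrix}1\\u_i\end{pmatrix}=0,\qquad i=1,\dots,M .
$$
Each $x^\alpha h$ satisfies the same equations, so it is orthogonal to all of the snapshot kernels. Lemmas 7, 6, and 1(a) give $\|h\|\le CN^{\mu}\epsilon\,\theta^{-N}\|h\|$, with a larger $\mu$. This proves the lower bound.

For the upper bound, it suffices to consider large $M$. Put $N=\lfloor t\rfloor-n$, so that $rD_N\le M$. For $\tau>0$, let $V_\tau$ be the span of the functions $v^\top K_y$, where $y=\tau\alpha$, $|\alpha|\le N$, and $v$ runs through a basis of the column space of $S(y)$. At most $rD_N$ functions are used.

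Let $\phi\in\mathcal P_{N-q}$ and $|\kappa|\le q$. By (3), applied to $G(y)=K_y$, the polynomial $x^\kappa\phi$ is a limit in $\tilde H_d$ of combinations of the $K_{\tau\alpha}$, $|\alpha|\le N$, as $\tau\to0$. The operator $S_\kappa(\partial)^\top:\tilde H_d\to H$ is bounded and maps $K_y$ to $S_\kappa(y)^\top K_y$. By (10), the distance from $A\phi$ to $V_\tau$ tends to zero.

For fixed $\tau$, an arbitrarily small perturbation makes the first entry of each $v$ nonzero, and $v^\top K_y$ is then a multiple of a snapshot kernel. Applying this argument to a basis of $\mathcal P_{N-q}$ shows that $\|(I-P_\beta)A\Pi_{N-q}\|$ can be made arbitrarily small using $M$ snapshots. Hence $e_M^{\mathrm{sn}}\le\|A(I-\Pi_{N-q})\|\le C\Phi(t)$. ∎

Let $M^{\mathrm{tr}}(\epsilon)$ and $M^{\mathrm{sn}}(\epsilon)$ be the least numbers of admissible trajectories and of snapshots, respectively, that achieve an error less than $\epsilon$.

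**Corollary 1.** If the system is accessible and polynomial, then as $\epsilon\to0$,
$$
M^{\mathrm{tr}}(\epsilon)\sim\frac1{n!}\left(\frac{2\log(1/\epsilon)}{\log(\rho_d/\rho)}\right)^n,\qquad \frac{M^{\mathrm{sn}}(\epsilon)}{M^{\mathrm{tr}}(\epsilon)}\to r .
$$

*Proof.* Theorems 1 and 2 give $\log e^{\mathrm{tr}}_M\sim(n!M)^{1/n}\log\theta$ and $\log e^{\mathrm{sn}}_M\sim(n!M/r)^{1/n}\log\theta$. Both sequences are nonincreasing, so these relations can be inverted. ∎

## VII. Examples

**Constant control effectiveness.** Let $f$ be a nonconstant polynomial and let $g\ne0$ be constant. For generic $\xi$, the polynomial (4) is nonconstant for $j=0$, and the remaining polynomials span the constants. Hence $r=2$ for any number of inputs. This includes all controllable linear systems with nonzero drift.

**Generic systems.** The size of $S$ gives $r\le\min\{m+1,D_q\}$. For $X_j=x^{\kappa_j}\partial_1$, the polynomial (4) is $(\xi_1-\partial_1)x^{\kappa_j}$, and $\xi_1-\partial_1$ is injective on polynomials when $\xi_1\ne0$. Equality is therefore attained by using as many distinct monomials as possible. Minors of $S$ depend polynomially on the coefficients of the system, so $r=\min\{m+1,D_q\}$ outside a proper algebraic set of systems of degree at most $q$. For $q\ge1$, accessibility is generic in the same sense, since it holds for a controllable linear system.

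**A system that is not accessible.** For $\dot x_1=x_2+u$, $\dot x_2=0$, the operator $B$ is $Bh=x_1(\partial_2h_0+h_1)$. Hence
$$
x_1h_0=B(x_2h)-x_2Bh,\qquad x_1h_1=Bh-\partial_2(x_1h_0).
$$
By Lemma 1, $\|h\|\le CN(\|Bh\|+\|B(x_2h)\|)$ on $\mathcal P_N^2$. Given $M$ trajectories and $N=\lceil\sqrt M\rceil$, some nonzero $h\in\mathcal P_N^2$ is orthogonal to their kernels. So is $x_2h$, because $x_2$ is constant along each trajectory. Lemma 6 and Proposition 1 give
$$
e_M^{\mathrm{tr}}\ge cM^{-1/2}\theta^{\sqrt M},\qquad \sigma_{M+1}\le CM^{1/2}\theta^{\sqrt{2M}} .
$$
Thus Theorem 1 fails if accessibility is omitted.

**The Duffing oscillator.** The experiment in [5] uses
$$
\dot x_1=x_2,\qquad \dot x_2=x_1-x_1^3+(2+\sin x_1)u .
$$
This system is accessible, since $f$ and $g$ are independent wherever $x_2\ne0$. It is not polynomial, but the exponents can still be determined.

**Proposition 5.** For this system and any $0<\rho<\rho_d$, the operator $A$ is compact, and
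$$
\log\sigma_{M+1}\sim\log e_M^{\mathrm{tr}}\sim\sqrt{2M}\log\theta,\qquad \log e_M^{\mathrm{sn}}\sim\sqrt M\log\theta .
$$
In particular, $M^{\mathrm{sn}}(\epsilon)/M^{\mathrm{tr}}(\epsilon)\to2$.

*Proof.* Let $\omega$ be the square root of the original parameter $\rho$. After rescaling,
$$
X_0=x_2\partial_1+(x_1-\omega^2x_1^3)\partial_2,\qquad X_1=b(x_1)\partial_2,
$$
where $b(s)=(2+\sin\omega s)/\omega$ satisfies $b''+\omega^2b=2\omega$.

Differentiation is bounded from $F^2_{\varrho'}$ to $F^2_\varrho$ whenever $\varrho<\varrho'$. By the Gaussian integral form of the norms, so is multiplication by an entire function of exponential type. Hence $A$ is bounded into $(F_\varrho^2)^2$ for every $1<\varrho<\theta^{-2}$, and
$$
\|(I-\Pi_{N-1})A\|\le C_\varrho\,\varrho^{-N/2}.
$$
In particular, $A$ is compact. By Proposition 3, the right side bounds $e^{\mathrm{tr}}_{D_N}$. It also bounds $e^{\mathrm{sn}}_{2D_{N-1}}$, by (3) applied to snapshots at the states $\tau\alpha$, $|\alpha|<N$, with inputs $0$ and $1$. Letting $\varrho$ approach $\theta^{-2}$ gives the upper bounds.

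Applying Lemma 1(b) to the Taylor polynomials of $b$ and passing to the limit gives, for every polynomial $p$,
$$
\|bp\|^2\ge\|b(\partial_1)p\|^2+\tfrac12\|b''(\partial_1)p\|^2\ge c\|p\|^2,
$$
where the last step uses $b''+\omega^2b=2\omega$. For $\phi\in x_2\mathcal P_{N-1}$, it follows that $\|A\phi\|\ge c\|\partial_2\phi\|\ge c\,\theta^N\|\phi\|_d$. Thus $\sigma_{D_{N-1}}\ge c\,\theta^N$, which gives the lower bound for $\sigma_{M+1}$ and $e_M^{\mathrm{tr}}$.

For snapshots, note that
$$
Bh=\big(x_1\partial_2+x_2\partial_1-\omega^2x_2\partial_1^3\big)h_0+x_2\,b(\partial_1)h_1 .
$$
Let $h\in\mathcal P_N^2$ and $\delta=\max_{|\alpha|\le2}\|B(x^\alpha h)\|$. The identity $x_1h_0=B(x_2h)-x_2Bh$ and Lemma 1 give $\|h_0\|\le CN^{1/2}\delta$. The formula for $B(x_1^kh)$ then gives $\|b(\partial_1)(x_1^kh_1)\|\le CN^\mu\delta$ for $k=0,1,2$. Since
$$
2\omega h_1=\omega^2b(\partial_1)h_1+\big[[b(\partial_1),x_1],x_1\big]h_1,
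$$
it follows that $\|h\|\le CN^{\mu}\delta$, with a larger $\mu$. This inequality replaces Lemma 7 in the proof of the lower bound of Theorem 2, with $r=2$. ∎

## VIII. Conclusion

For accessible polynomial systems, suitably chosen trajectories make the finite-rank representation of [5] optimal, up to a constant factor, among all operators of the same rank. Snapshot kernels asymptotically require $r$ times as many basis functions to reach the same error, where $r$ is the rank defined by (4). When $r>1$, this is a provable advantage of the trajectory as the unit of data.

The results count basis functions, that is, the size of the Gram matrix and of the resulting model. They do not count sensor readings, and they do not restrict parametric identification of $f$ and $g$. The trajectories in Section IV depend on the system and are close to one another, and no robustness to noise or integration error is claimed. It remains open whether the same gain can be achieved with well-conditioned computations, or with inputs from a fixed finite-dimensional family.
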